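# Recursion scheme for the largest β-Wishart-Laguerre eigenvalue at rational β, and the exact range of closed forms

Claude

*Autonomous unpublished manuscript*

**Abstract.** Forrester and Kumar gave a recursion and a finite closed form for the largest eigenvalue distribution of the Wishart-Laguerre ensemble when the Dyson index $\beta$ and the Laguerre parameter $a$ are integers. We obtain a recursion for every rational $\beta=2p/q>0$, with $p,q$ coprime, and every real $a>-1$. For $n\ge q-1$ it passes from size $n$ to size $n+q$ by differentiation and by multiplication with elementary functions and one incomplete gamma function. All sizes are thereby reduced to those not exceeding $2q-2$. For odd $\beta$ this gives a closed form for all $a>-1$. It proves a conjecture of Forrester and Kumar on real Wishart matrices, and gives the functional form of the Landauer conductance distribution in the remaining ideal-lead case. We also determine all $(n,\beta,a)$ for which the distribution is expressible by quadratures, and show that no reduction to finitely many functions exists for irrational $\beta$.

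## 1. Introduction

The largest eigenvalue of a Wishart matrix is a standard test statistic. It also controls the performance of multi-antenna channels and, through the fixed trace ensemble, the conductance of a chaotic cavity [1, 2, 3]. These applications call for its distribution at finite matrix size. For general $\beta>0$ the distribution is an infinite series over partitions [2, 4]. Finite expressions come from determinants and Pfaffians in the classical symmetry classes [2, 5], or from recursions that go back to Davis [6].

Forrester and Kumar [1] showed that for integer $\beta$ and $a$ the distribution is a finite sum of exponentials times polynomials, computable by recursion in the matrix size. They later extended this to every ordered eigenvalue [7]. Their scheme needs integer $\beta$ because it raises an exponent from $0$ to $\beta$ in unit steps. It needs integer $a$ to keep an integration at each step elementary. For even $\beta$ the second restriction can be removed by expanding the Vandermonde factor, but for odd $\beta$ one meets iterated integrals of growing depth. For $\beta=1$ and half-odd $a$, computer algebra nevertheless suggested a finite form that is linear in the error function [7]. This is recorded as a conjecture in [8, equation (1.10)], next to an analogous result of Eckert for the Gaussian orthogonal ensemble.

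Here we remove both integrality conditions. For rational $\beta=2p/q$ and any $a>-1$ we find a recursion that advances the size by $q$ and involves no integration. The conjecture follows, for every odd $\beta$. We then determine how far closed forms can go. Among the cases solvable by quadratures are infinite families at non-integer values such as $\beta=2/3$ and $\beta=1/2$.

Our starting point is the known differential-difference system for Selberg-type integrals [6, 9, 10]. We combine it with Riemann's principle that functions with the same monodromy are rationally related. Gaussian binomial coefficients are familiar in the monodromy of such integrals from their connection with quantum groups [11], and the periodicity we use is an elementary form of the quantum Frobenius map [12]. For double integrals, the Stokes matrices needed in section 4 were computed by Adachi [13].

Section 2 states the results and section 3 derives the recursion. Section 4 settles the range of closed forms, and section 5 treats the conductance. Two calculations are placed in appendices.

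## 2. Exact structure of the largest eigenvalue distribution

Throughout, $\beta>0$ and $a>-1$. The eigenvalues $0<t_1<\dots<t_n$ have density $\mu(t)/Z_n$, where

$$\mu(t)=\prod_{i=1}^n|t_i|^ae^{-t_i}\prod_{i<j}|t_j-t_i|^\beta. \tag{1}$$

Let $E_n(l)$ be the probability that exactly $l$ eigenvalues exceed $s$. It is zero unless $0\le l\le n$. The distribution function of the largest eigenvalue is $Q_n(s)=E_n(0)$, and $Q_0=1$. The variable of [1] is $x=2s/\beta$. We write

$$k=\frac\beta2,\qquad \alpha=a+1,\qquad \nu_m=m\alpha+km(m-1),\qquad \theta=s\frac{d}{ds},\qquad \rho=s^\alpha e^{-s}.$$

We also use the incomplete gamma functions

$$Y_m(s)=\int_0^s t^{m\alpha-1}e^{-mt}\,dt,\qquad \bar Y_m(s)=Y_m(\infty)-Y_m(s).$$

Thus $\theta Y_m=\rho^m$ and $\theta\rho=(\alpha-s)\rho$. A *polynomial operator* is a finite sum $\sum_r c_r(s)\theta^r$ with real polynomials $c_r$.

**Theorem 1.** *Let $\beta=2p/q$ with $p,q$ coprime positive integers, let $a>-1$, and let $n\ge q-1$. There are polynomial operators $\mathcal A_n,\mathcal B_n$ of order at most $n$ such that*

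$$Q_{n+q}=Y_q\,\mathcal A_nQ_n+\rho^q\,\mathcal B_nQ_n. \tag{2}$$

*The same operators give, for every $l$,*

$$E_{n+q}(l)=Y_q\,\mathcal A_nE_n(l)+\bar Y_q\,\mathcal A_nE_n(l-q)+\rho^q\,\mathcal B_n\big[E_n(l)-E_n(l-q)\big]. \tag{3}$$

*Consequently, if $n=n_0+Nq$ with $q-1\le n_0\le2q-2$, there are polynomial operators $\mathcal D_i$ of order at most $n_0$ such that*

$$Q_n=\sum_{i=0}^N Y_q^{\,i}\,\rho^{\,q(N-i)}\,\mathcal D_iQ_{n_0}. \tag{4}$$

Equation (3) determines the distributions of all the ordered eigenvalues. For even $\beta$ we have $q=1$, and the recursion starts from $Q_0=1$. For odd $\beta$ it starts from $Q_1$ and $Q_2$, which can be evaluated.

**Corollary 2.** *Let $\beta$ be an odd positive integer and $a>-1$. There are polynomials $P_{i\epsilon}$ such that*

$$Q_n=\sum_{\epsilon\in\{0,1\}}\ \sum_{0\le 2i\le n-\epsilon}P_{i\epsilon}(s)\,\rho^{\,n-2i-\epsilon}\,Y_1^{\epsilon}\,Y_2^{\,i}. \tag{5}$$

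*If in addition $a+\frac12$ is an integer, there are polynomials $p_0,\dots,p_n$ such that*

$$Q_n=\begin{cases}\displaystyle\sum_{j\text{ even}}p_j(s)e^{-js}+\sqrt s\,\operatorname{erf}(\sqrt s)\sum_{j\text{ odd}}p_j(s)e^{-js},&n\text{ even},\\[4mm] \displaystyle\sqrt s\sum_{j\text{ odd}}p_j(s)e^{-js}+\operatorname{erf}(\sqrt s)\sum_{j\text{ even}}p_j(s)e^{-js},&n\text{ odd}.\end{cases} \tag{6}$$

The case $\beta=1$ of (6) is the conjecture of [7, 8]. In that case the Pfaffian of [5] already makes $Q_n$ a polynomial in $s,\rho,Y_1,Y_2$, and the issue is linearity in $Y_1$. For integer $a$ the functions $Y_1,Y_2$ are elementary, so (4) with $q=1$ and (5) give back the exponential-polynomial form of [1].

A function is *Liouvillian*, or expressible by quadratures, if it lies in a field obtained from $\mathbb C(s)$ by successively adjoining finitely many integrals, exponentials of integrals and algebraic elements.

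**Theorem 3.** *Let $n\ge2$, $\beta>0$ and $a>-1$.*

*(i) $Q_n$ is a finite sum of terms $c\,s^{\lambda}e^{-\lambda' s}$ if and only if $\beta$ and $a$ are integers.*

*(ii) $Q_n$ is Liouvillian if and only if one of the following holds:*

- *$\beta$ is an integer;*
- *$n=2$ and $a$ is an integer;*
- *$\beta=2p/3$ with $3\nmid p$, and either $n\equiv1\pmod3$ or $a+(n-2)\beta/2\in\mathbb Z$;*
- *$\beta=p/2$ with $p$ odd, $n\equiv1\pmod4$ and $a\in\mathbb Z+\frac12$;*
- *$\beta=p/2$ with $p$ odd, $n\equiv2\pmod4$ and $a\in\mathbb Z$.*

*(iii) If $\beta$ is irrational, then $Q_n,\theta Q_n,\dots,\theta^{n-1}Q_n$ are algebraically independent over $\mathbb C(s)$.*

Each $Q_n$ satisfies a linear differential equation (section 3.1). By (4) and (iii), the field generated by all the $Q_n$ and their derivatives therefore has finite transcendence degree over $\mathbb C(s)$ exactly when $\beta$ is rational. For $q\ge3$, Theorem 1 leaves the initial functions $Q_{n_0}$ unevaluated. Part (ii) shows that in general they cannot be evaluated by quadratures.

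## 3. Recursion scheme

### 3.1. The differential system

In this subsection and the next, $\beta>0$ is arbitrary. For $0\le r\le n$ let $f_r=\binom nr^{-1}e_r(s-t_1,\dots,s-t_n)$, where $e_r$ is the elementary symmetric polynomial. For $s>0$ define

$$G_{l,r}(s)=\int_{0<t_1<\dots<t_{n-l}<s<t_{n-l+1}<\dots<t_n}f_r\,\mu(t)\,dt.$$

Then $E_n(l)=G_{l,0}/Z_n$. Each vector $G_l=(G_{l,r})_{r=0}^n$ solves

$$\theta L_r=(n-r)L_{r+1}+\big[\nu_{n-r}-(n-r)s\big]L_r+r\big[1+k(n-r)\big]sL_{r-1},\qquad0\le r\le n. \tag{7}$$

This is the system used in [1, 7]. Appendix A recalls its derivation.

Solving successively for $L_1,\dots,L_n$ shows that $L_r$ is obtained from $L_0$ by a polynomial operator of order $r$ with constant leading coefficient. The equation for $r=n$ then expresses $\theta^{n+1}L_0$ as a polynomial operator of order at most $n$ applied to $L_0$.

Next, scale the $n-l$ smallest variables by $s$ and let $s\to0^+$. In the limit $f_r$ becomes a non-zero multiple of $e_r$ of the other $l$ variables. Dominated convergence gives

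$$s^{-\nu_{n-l}}G_{l,r}(s)\to g_{l,r},\qquad g_{l,r}=0\ \text{ for } r>l,\qquad g_{l,l}\neq0. \tag{8}$$

Hence $G_0,\dots,G_n$ is a basis of solutions. Taking the trace in (7), we obtain

$$\det[G_{l,r}]=\text{const}\cdot s^{\nu_0+\dots+\nu_n}e^{-n(n+1)s/2},\qquad\text{const}\ne0. \tag{9}$$

### 3.2. Continuation to complex $s$

For $\pm\operatorname{Im}s>0$ and $0\le j\le n$ put

$$T^\pm_{j,r}(s)=\int f_r\prod_{i=1}^n t_i^ae^{-t_i}\prod_{i<i'}(t_{i'}-t_i)^\beta\,dt,$$

with principal branches. The variables lie on two horizontal rays. On the first, $0<t_1<\dots<t_{n-j}$. On the second, $t_{n-j+i}=s+y_i$ with $0<y_1<\dots<y_j$.

These integrals are holomorphic in $s$. When $a<0$ we have $|s+y|^a\le|\operatorname{Re}s+y|^a$. Taking $\operatorname{Re}s+y_i$ as integration variables, dominated convergence shows that the integrals extend continuously to the real axis. Bounding the other factors by polynomials gives, for some $C$ and $M$,

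$$|T^\pm_{j,r}(s)|\le C(1+|s|)^M|e^{-js}|,\qquad\pm\operatorname{Im}s\ge0. \tag{10}$$

Set $\omega=e^{i\pi\beta}$ and $[m]_\omega=1+\omega+\dots+\omega^{m-1}$. The Gaussian binomial $\binom lj_\omega$ is the sum of $\omega^{\text{inversions}}$ over the interleavings of two ordered lists of lengths $j$ and $l-j$. It satisfies [14]

$$b_l^\pm(z):=\prod_{h=0}^{l-1}(1-\omega^{\pm h}z)=\sum_{j=0}^l(-z)^j\omega^{\pm j(j-1)/2}\binom lj_{\omega^{\pm1}}. \tag{11}$$

For real $s$ the two rays overlap. The integrand acquires a phase $\omega^{\pm1}$ for each pair in which a point of the second ray lies to the left of a point of the first. It acquires $e^{\pm i\pi a}$ for each negative point. Summing over orderings, we find for the vectors $T_j^\pm=(T^\pm_{j,r})_r$ that

$$T_j^\pm=\sum_{l\ge j}\binom lj_{\omega^{\pm1}}G_l\qquad(s>0), \tag{12}$$

$$T_j^\pm=\sum_{d\le j}e^{\pm i\pi ad}\,\omega^{\pm d(n-j)}\binom{n-d}{j-d}_{\omega^{\pm1}}\hat G_d\qquad(s<0). \tag{13}$$

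Here $\hat G_{d,r}$ is the integral of $f_r\mu$ over $s<t_1<\dots<t_d<0<t_{d+1}<\dots<t_n$.

By (12) and uniqueness of analytic continuation from a boundary interval, $T_j^\pm$ solves (7) in its half-plane. Since (12) is unitriangular, $\det[T^\pm_{j,r}]$ is given by (9) on the closed half-plane with the origin removed.

We collect these solutions into polynomials in an auxiliary variable $z$:

$$\Psi^\pm_{n,r}(s;z)=\sum_{j=0}^n(-z)^j\omega^{\pm j(j-1)/2}\,T^\pm_{j,r}(s).$$

Equations (11)–(13) give

$$\Psi^\pm_{n,r}=\sum_{l=0}^nG_{l,r}\,b_l^\pm\quad(s>0),\qquad\Psi^\pm_{n,r}=\sum_{d=0}^n\hat G_{d,r}\,\hat b^\pm_{n,d}\quad(s<0), \tag{14}$$

where

$$\hat b^\pm_{n,d}=(-z)^de^{\pm i\pi ad}\,\omega^{\pm\kappa(n,d)}\,b^\pm_{n-d},\qquad\kappa(n,d)=\tfrac12d(d-1)+d(n-d).$$

For the second formula we put $j=d+h$ and used $\frac12j(j-1)+d(n-j)=\kappa(n,d)+\frac12h(h-1)$.

Let $\mathcal P_n$ be the space of polynomials in $z$ of degree at most $n$. For either sign, both families are bases of $\mathcal P_n$, since $b_l^\pm$ has degree $l$ and $\hat b^\pm_{n,d}$ vanishes to order exactly $d$ at $z=0$.

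Consider a pair $\Phi^\pm(s)$ of $\mathcal P_n$-valued functions, holomorphic for $\pm\operatorname{Im}s>0$ and continuous up to $\mathbb R\setminus\{0\}$. We call it *$n$-admissible* if:

- **(a)** for $s>0$, the coordinates of $\Phi^\pm$ in the basis $b_l^\pm$ do not depend on the sign;
- **(b)** for $s<0$, the same holds in the basis $\hat b^\pm_{n,d}$;
- **(c)** the coefficient of $z^j$ is bounded by $C(|s|+|s|^{-1})^M|e^{-js}|$ for some $C$ and $M$.

By (10) and (14), each $\Psi_{n,r}$ is $n$-admissible.

**Lemma 4.** *For each $s\ne0$ in the relevant closed half-plane, the $\Psi^\pm_{n,r}(s)$ form a basis of $\mathcal P_n$. Every $n$-admissible pair equals $\sum_rC_r(s)\Psi^\pm_{n,r}$ with Laurent polynomials $C_r$ that do not depend on the sign.*

*Proof.* The first claim follows from (9). Write $\Phi^\pm=\sum_rC^\pm_r\Psi^\pm_{n,r}$. By (a), (b) and (14), the vectors $C^+$ and $C^-$ solve the same non-singular linear system at each real $s\ne0$. By Morera's theorem they define one holomorphic function on $\mathbb C\setminus\{0\}$.

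Now compute $C_r$ by Cramer's rule in the basis $z^j$. Every term of the numerator has one factor for each $j$. By (c) and (10), its exponential factor cancels that of the denominator (9). So $C_r$ has at most power growth at $0$ and $\infty$, and is a Laurent polynomial. ∎

### 3.3. Proof of Theorem 1

Now $\omega$ is a primitive $q$th root of unity. Therefore $\prod_{h=0}^{q-1}(1-\omega^hz)=1-z^q$ and $\omega^{q(q-1)/2}=(-1)^{q-1}$. Also

$$\kappa(n+q,d)=\kappa(n,d)+qd,\qquad\kappa(n+q,d+q)=\kappa(n,d)+qn+\tfrac12q(q-1).$$

It follows that

$$(1-z^q)\,b_l^\pm=b^\pm_{l+q},\qquad(1-z^q)\,\hat b^\pm_{n,d}=\hat b^\pm_{n+q,d},\qquad e^{\pm i\pi qa}z^q\,\hat b^\pm_{n,d}=-\hat b^\pm_{n+q,d+q}. \tag{15}$$

*Step 1: two multipliers.* Continuing from $s>0$ into either half-plane, define

$$u=Y_q(\infty)-z^q\bar Y_q(s),\qquad v=\rho^qz^q.$$

We have $Y_q=\rho^q\eta(s)$ with $\eta$ entire, so

$$u=Y_q+(1-z^q)\bar Y_q=(1-z^q)Y_q(\infty)+\eta v,\qquad v=\rho^q-(1-z^q)\rho^q. \tag{16}$$

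For $s>0$, both $u$ and $v$ are combinations of $1$ and $1-z^q$. For $s<0$, they are combinations of $1-z^q$ and $e^{\pm i\pi qa}z^q$. In both cases the coefficients do not depend on the sign. Moreover $\rho^q$ and

$$\bar Y_q(s)=e^{-qs}\int_0^\infty(s+y)^{q\alpha-1}e^{-qy}\,dy$$

obey the bound (10) with $j=q$. By (15), multiplication by $u$ or $v$ therefore takes $n$-admissible pairs to $(n+q)$-admissible pairs.

Let $X$ be the column of the $2n+2$ products $u\Psi_{n,r}$ and $v\Psi_{n,r}$. Lemma 4 gives

$$X=C(s)\,(\Psi_{n+q,r})_{r=0}^{n+q}, \tag{17}$$

where $C$ is a $(2n+2)\times(n+q+1)$ matrix of Laurent polynomials. At each $s\neq0$ the entries of $X$ span $u\mathcal P_n+v\mathcal P_n=\mathcal P_n+z^q\mathcal P_n$. This is all of $\mathcal P_{n+q}$, because $n\ge q-1$. So $C(s)$ has full column rank for every $s\ne0$.

We seek a row $R(s)$ of polynomials with

$$RC=\mathbf e,\qquad\mathbf e=(1,0,\dots,0). \tag{18}$$

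*Step 2: a bounded solution.* Let $\Lambda_n$ be the set of $\mathcal P_n$-valued functions on $0<s\le1$ whose $b_l^+$-coordinate is bounded by a constant times $s^{\nu_{n-l}}$, for each $l$. By (8) and (9), these are exactly the combinations of the $\Psi^+_{n,r}$ with bounded coefficients.

By (16), both $1-z^q$ and $\rho^q$ are combinations of $u$ and $v$ with coefficients bounded on $(0,1]$. Hence $u\Lambda_n+v\Lambda_n$ contains $(1-z^q)\Lambda_n$ and $\rho^q\Lambda_n$.

Consider a term $O(s^{\nu_{n+q-l}})\,b_l^+$ of an element of $\Lambda_{n+q}$. If $l\ge q$, it lies in $(1-z^q)\Lambda_n$ by (15). If $l<q$, then $l\le n$, and the term lies in $\rho^q\Lambda_n$ because

$$\nu_{m+q}-\nu_m-q\alpha=p(2m+q-1)\ge0\qquad(m\ge0). \tag{19}$$

Thus $\Psi^+_{n+q,0}\in\Lambda_{n+q}\subset u\Lambda_n+v\Lambda_n$. This says that (18) has a solution that is bounded on $(0,1]$.

*Step 3: a polynomial solution.* Put $D=p(2n+q-1)$. By (16) and (19), the entries of $s^DX$ lie in $\Lambda_{n+q}$. So $s^DC$ is a matrix of polynomials.

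Write its Smith normal form over $\mathbb C[s]$ as $s^DC=U\Sigma V$, with $U$ and $V$ unimodular. Since $C$ has full column rank away from $0$, the diagonal entries of $\Sigma$ are monomials $s^{d_i}$. Equation (18) becomes

$$(RU)_i=s^{D-d_i}(\mathbf eV^{-1})_i,\qquad0\le i\le n+q.$$

The right sides are Laurent polynomials. By step 2 they are bounded as $s\to0^+$, so they are polynomials. Setting the remaining entries of $RU$ to zero gives a polynomial solution $R$.

*Step 4: conclusion.* We now have polynomials $A_r,B_r$ with

$$\Psi_{n+q,0}=\sum_{r=0}^n(A_ru+B_rv)\Psi_{n,r}.$$

For $s>0$, compare the coefficients of $b_l^+$ using (14)–(16). By section 3.1, $G_{l,r}$ is a polynomial operator of order $r$, independent of $l$, applied to $G_{l,0}$. Normalising and taking real parts gives (3), and $l=0$ gives (2).

The set of expressions of the form (4) is stable under $\theta$ and under multiplication by $s$. Here we use $\theta Y_q=\rho^q$, $\theta\rho^q=q(\alpha-s)\rho^q$ and the reduction of $\theta^{n_0+1}Q_{n_0}$ in section 3.1. So (4) follows from (2) by induction on $N$. ∎

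### 3.4. Proof of Corollary 2

The expressions on the right of (5) are stable under polynomial operators. Multiplication by $Y_2$ or $\rho^2$ takes those for $n$ to those for $n+2$. By (2) it suffices to treat $n=1$, where $Z_1Q_1=Y_1$, and $n=2$.

Let $w(t)=t^ae^{-t}$. For a polynomial $f$, let $\bar f$ be its mean under the density $w/\Gamma(\alpha)$. Integration by parts gives

$$\int_0^sfw\,dt=\bar f\,Y_1+\rho\cdot(\text{polynomial}).$$

Hence

$$Z_2Q_2'(s)=w(s)\int_0^s(s-t)^\beta w(t)\,dt=w\,(AY_1+B\rho),$$

where $B$ is a polynomial and $A(s)$ is the mean of $(s-t)^\beta$ over $t$. Since $\beta$ is odd, $\bar A=0$ by antisymmetry. So $wA=(\rho\tilde A)'$ for a polynomial $\tilde A$, and

$$Z_2Q_2=\rho\tilde AY_1+\int_0^s(B-\tilde A)\,t^{2\alpha-1}e^{-2t}\,dt.$$

The last integral is a constant multiple of $Y_2$ plus $\rho^2$ times a polynomial. This proves (5).

Suppose now that $a+\frac12$ is an integer. Then $\rho$ is $\sqrt s\,e^{-s}$ times a polynomial. The function $Y_1$ is a multiple of $\operatorname{erf}(\sqrt s)$ plus $\sqrt s\,e^{-s}$ times a polynomial, and $Y_2$ is a constant plus $e^{-2s}$ times a polynomial. Substitution in (5) gives (6). ∎

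### 3.5. Computing the operators

The proof is constructive. As $s\to i\infty$,

$$T^+_{j,0}\sim Z_{n-j}\,\big(Z_j|_{a=0}\big)\,e^{-js}s^{ja+\beta j(n-j)},$$

and the $Z$'s are given by the Selberg integral [2]. The further terms of the expansion of $T_j^+$ follow recursively from (7). Inserting these expansions in (17) gives $C$ in descending powers of $s$, and by step 3 the series stops at $s^{-D}$. The Euclidean algorithm then solves (18).

As an illustration, for $\beta=1$ the step from $n=1$ to $n=3$ reads

$$Z_3Q_3=Y_2\,\big[\alpha+2(\alpha-s)\theta\big]Y_1-\rho^2\big[\tfrac12+\theta\big]Y_1.$$

## 4. Exact range of closed forms

### 4.1. The differential Galois group

Let $\beta>0$ again be arbitrary. The system (7) has the form $L'=(M_1+M_0/s)L$, where $M_1$ has the distinct eigenvalues $0,-1,\dots,-n$. For each $j$ it therefore has a formal solution at infinity with exponential factor $e^{-js}$, unique up to a scalar. The Borel sums of these solutions keep their expansions throughout the closed upper, respectively lower, half-plane [15, chapters 7 and 8].

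Expand $T_j^\pm$ in these sums. The bound (10) excludes indices below $j$ on the positive axis, and indices above $j$ on the negative axis. So $T_j^\pm$ is a non-zero multiple of the $j$th Borel sum.

The two Stokes automorphisms can thus be read off from (12) and (13). In the basis $T_j=T_j^-$, appendix B gives

$$\sigma_0T_j=\sum_{d=0}^{n-j}\binom{j+d}{d}_{\omega^{-1}}\prod_{h=0}^{d-1}(\omega^j-\omega^{-h})\;T_{j+d}, \tag{20}$$

$$\sigma_\pi T_j=\sum_{d=0}^{j}\xi_{j,d}\binom{n-j+d}{d}_{\omega}\prod_{h=0}^{d-1}\sin\pi\big(a+k(n-j+h)\big)\;T_{j-d}, \tag{21}$$

with $\xi_{j,0}=1$ and all $\xi_{j,d}\neq0$.

Let $\mathcal G$ be the differential Galois group of (7) over $\mathbb C(s)$, with Lie algebra $\mathfrak g$. We use three standard facts.

1. $\mathcal G$ is the Zariski closure of the group generated by $\sigma_0$, $\sigma_\pi$, the torus $T_j\mapsto\tau^jT_j$ with $\tau\in\mathbb C^*$, and the formal monodromy, which is diagonal. This is Ramis's theorem [15, theorem 8.10] for the local group at infinity. That group is all of $\mathcal G$, because the only other singular point is regular singular.
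2. Galois conjugates of Liouvillian solutions are Liouvillian. All solutions are Liouvillian if and only if $\mathfrak g$ is solvable [15, section 1.5].
3. The field generated over $\mathbb C(s)$ by the components of a solution has transcendence degree equal to the dimension of its $\mathcal G$-orbit. This follows from the Galois correspondence [15, section 1.4].

The algebra $\mathfrak g$ contains the map $H$ given by $HT_j=jT_j$, and the logarithms of the unipotent maps $\sigma_0$ and $\sigma_\pi$. It therefore contains their components in the eigenspaces of $\operatorname{ad}H$. The components of degree $\pm1$ are

$$\begin{aligned}N_+T_j&=[j+1]_{\omega^{-1}}(\omega^j-1)\,T_{j+1},\\ N_-T_{j+1}&=\xi_{j+1,1}\,[n-j]_\omega\sin\pi\big(a+k(n-j-1)\big)\,T_j,\end{aligned} \tag{22}$$

for $0\le j<n$, with $N_+T_n=N_-T_0=0$.

Setting $z=1$ in (14) gives

$$G_0=\sum_{j=0}^n(-1)^j\omega^{-j(j-1)/2}\,T_j. \tag{23}$$

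All coefficients are non-zero, so the torus orbit of $G_0$ spans the solution space. By section 3.1, the components of $G_0$ generate the field $K_0=\mathbb C(s)(Q_n,\theta Q_n,\dots)$.

### 4.2. Proof of Theorem 3

*Part (i).* Sufficiency is the result of [1], recovered in section 2.

Conversely, suppose $Q_n$ is such a sum. Then $K_0$ lies in a Picard–Vessiot extension with diagonalisable group. That group is abelian, so $K_0$ is itself a Picard–Vessiot extension with diagonalisable group. In particular $K_0$ is stable under $\mathcal G$, and by (23) it contains all solutions.

Hence $\mathcal G$ is diagonalisable and $N_\pm=0$. Now $N_+T_1=0$ gives $\omega^2=1$, and $N_-T_n=0$ gives $\sin\pi a=0$.

*Part (ii).* We first show that $Q_n$ is Liouvillian if and only if

$$\text{for each }1\le j\le n-1,\text{ one of }\ kj,\ \ k(j+1),\ \ k(n-j),\ \ a+k(n-j-1)\ \text{ is an integer.} \tag{24}$$

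If $Q_n$ is Liouvillian, then so is every solution, by (23) and fact 2. So $\mathfrak g$ is solvable. By Lie's theorem the nilpotent maps $N_\pm$ are strictly triangular in a common basis, and $N_-N_+$ is nilpotent. It is also diagonal in the basis $T_j$, so it vanishes. By (22) this gives (24).

Conversely, assume (24). Draw an arrow $j\to j'$ for each non-zero off-diagonal entry in (20) or (21). We show that there is no directed cycle. We use the following observation: if $km\notin\mathbb Z$ for $d$ consecutive integers $m$, then $\omega^h\ne1$ for $1\le h\le d$. In that case

$$\binom{m'+d}{d}_{\omega^{\pm1}}=\prod_{h=1}^d\frac{1-\omega^{\pm(m'+h)}}{1-\omega^{\pm h}}\qquad(m'\ge0), \tag{25}$$

with non-zero denominators.

For an upward arrow $j\to j+d$, the product in (20) shows that $kj,\dots,k(j+d-1)$ are not integers. Then (25) shows that $k(j+d)$ is not an integer either.

Suppose a cycle has smallest vertex $j_0$ and largest vertex $j_1$. Its upward arrows cover $[j_0,j_1]$, so $km\notin\mathbb Z$ for $j_0\le m\le j_1$. The cycle also has a downward arrow $j+1\to j+1-d$, with $j_0\le j<j_1$ and $d\le j_1-j_0$. Equations (21) and (25) then show that $k(n-j)$ and $a+k(n-j-1)$ are not integers. This $j$ violates (24).

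There is thus an ordering of the $T_j$ in which $\sigma_0$ and $\sigma_\pi$ are both upper triangular. By fact 1 so is $\mathcal G$, and by fact 2, $Q_n$ is Liouvillian.

It remains to solve (24). Let $q$ be the order of $\omega$, possibly infinite.

- If $q\le2$, that is, $\beta\in\mathbb Z$, then (24) always holds.
- If $q\ge3$ and $n=2$, it says that $a\in\mathbb Z$.
- If $q=3$, only $j\equiv1\pmod 3$ imposes a condition. The condition is $3\mid n-1$ or $a+k(n-2)\in\mathbb Z$.

Finally let $q\ge4$ and $n\ge3$. Each of the conditions $k(n-j)\in\mathbb Z$ and $a+k(n-j-1)\in\mathbb Z$ holds for at most one of any three consecutive $j$. Both $j=1$ and $j=2$ need one of them. So $q$ is finite and divides $n-1$ or $n-2$, whence $n>q$.

If $q\ge5$, then $j=3$ also needs one of the two conditions, which is impossible. If $q=4$, only $j\equiv1,2\pmod 4$ impose conditions. They hold exactly when $n\equiv1$ and $a+k(n-3)\in\mathbb Z$, or $n\equiv2$ and $a+k(n-2)\in\mathbb Z$. These are the last two cases listed in the theorem.

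*Part (iii).* Now $\omega$ is not a root of unity. Comparing (20) with (22) gives $\sigma_0=\sum_dN_+^d/([1]_\omega\cdots[d]_\omega)$. Euler's product for this series [14] yields

$$\log\sigma_0=\sum_{d\ge1}\frac{(1-\omega)^d}{d\,(1-\omega^d)}\,N_+^d.$$

This is an identity of formal power series with coefficients rational in $\omega$, so it applies here. Separating degrees shows that $N_+^d\in\mathfrak g$ for all $d\ge1$.

By (22) and (23), the lowest index occurring in $HG_0$ is $1$. For $1\le d\le n-1$, the lowest index occurring in $N_+^dG_0$ is $d+1$. These $n$ vectors are linearly independent. So the orbit of $G_0$ has dimension at least $n$, and by fact 3 the transcendence degree of $K_0$ is at least $n$. An algebraic differential equation for $Q_n$ of order less than $n$ would make this degree at most $n-1$. ∎

### 4.3. An example at $\beta=2/3$

We illustrate (ii) with $\beta=2/3$, $n=4$ and any $a>-1$. Here (12) gives $T_2=G_2$, and both Stokes maps fix $T_2$. So $e^{2s}s^{-2\alpha-2/3}E_4(2)$ is single valued and bounded at $0$ and $\infty$, and hence constant.

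The operator $\theta+2s-2\alpha-\frac23$ therefore removes the $z^2$ term from $\Psi_{4,0}$. What remains is a combination of the $u\Psi_{1,r}$ and $v\Psi_{1,r}$. Matching expansions gives

$$\begin{aligned}\Gamma(\alpha+1)Y_3(\infty)\,\big(\theta+2s-2\alpha-\tfrac23\big)Q_4={}&Y_3\Big[2\alpha\big(s-\alpha-\tfrac13\big)Y_1-\big(3(s-\alpha)^2+\alpha\big)\rho\Big]\\&+\rho^3\Big[\tfrac23\big(\alpha+\tfrac13\big)Y_1-\big(s-\alpha-\tfrac13\big)\rho\Big].\end{aligned}$$

One quadrature now gives $Q_4$, and (2) gives $Q_7,Q_{10},\dots$ with no further integration.

## 5. Exact form of the Landauer conductance distribution

Consider a chaotic cavity with two ideal leads carrying $n$ and $m\ge n$ channels. The transmission eigenvalues $\tau_i\in(0,1)$ have density proportional to $\prod_i\tau_i^a\prod_{i<j}|\tau_j-\tau_i|^\beta$, where $a=\beta(m-n+1)/2-1$ [16]. The conductance is $g=\sum_i\tau_i$. Scaling $t_i=s\tau_i$ in (1) gives the known relation [1, 3] for its density $P_g$:

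$$s^{-\nu_n}Q_n(s)=\text{const}\cdot\int_0^ne^{-sg}P_g(g)\,dg. \tag{26}$$

The finite formula of [1] requires integer $a$. Among $\beta=1,2,4$ it omits $\beta=1$ with $m-n$ even, which includes two equal leads. That case was tabulated for small $n$ in [17], and treated in [7] on the basis of the conjectured form (6). Corollary 2 settles it for all $n$.

**Corollary 5.** *Let $\beta$ be an odd positive integer and $a+\frac12$ a non-negative integer. For $j=0,\dots,n-1$ there are polynomials $U_j,V_j$ such that*

$$P_g(g)=U_j(g)+(g-j)^{-1/2}\,V_j(g),\qquad j<g<j+1.$$

*Moreover $V_j=0$ when $n-j$ is even.*

*Proof.* Here $\nu_n-n/2$ is an integer. By (6), for a large integer $M$ the function $s^{-M-\nu_n}Q_n$ is a finite combination of terms

$$s^{-r}e^{-js}\qquad\text{and}\qquad s^{-r}e^{-js}\,s^{-1/2}\operatorname{erf}(\sqrt s),$$

with integers $r\ge1$. The second kind occurs only for $n-j$ odd.

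A term of the first kind is the Laplace transform of a function that vanishes for $g<j$ and is a polynomial for $g>j$. A term of the second kind is the transform of the $r$-fold integral of $[\pi(g-j)]^{-1/2}\mathbf 1_{j<g<j+1}$. This integral vanishes for $g<j$, is a multiple of $(g-j)^{r-1/2}$ on $(j,j+1)$, and is a polynomial for $g>j+1$.

By (26), the $M$-fold integral of $P_g$ is therefore, on $(j,j+1)$, a polynomial plus a finite sum of half-odd powers of $g-j$. The latter are absent when $n-j$ is even. Differentiate $M$ times. Integrability of $P_g$ excludes powers below $-\frac12$. ∎

The alternation between polynomial and square-root intervals agrees with the densities for $n=m=3$ and $n=m=4$ in [17].

## 6. Summary and conclusion

For rational $\beta=2p/q$ and every $a>-1$, the largest eigenvalue distribution obeys the recursion (2) from size $q-1$ onwards. The same operators govern all the ordered eigenvalues. For odd $\beta$ the recursion yields a finite closed form, which proves the Forrester–Kumar conjecture and completes the finite description of the ideal-lead conductance distribution.

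Theorem 3 identifies the limits of these results for $n\ge2$. The exponential-polynomial form needs integer $\beta$ and $a$. Evaluation by quadratures is possible precisely in the cases listed there. Reduction of all sizes to finitely many functions is possible precisely for rational $\beta$.

## Appendix A. Derivation of equation (7)

Let $\langle\cdot\rangle$ denote $1/n!$ times the integral against $\mu$ over the part of $(0,\infty)^n$ where exactly $l$ variables exceed $s$. Put $y_i=s-t_i$ and $F=y_1\cdots y_r$, so that $L_r=\langle F\rangle$. Scaling all variables by $s$ gives

$$\theta L_r=\Big\langle\Big(\nu_n+r-\sum_{i=1}^nt_i\Big)F\Big\rangle.$$

For $i\le r$, the function $t_iF\mu$ vanishes at $t_i=0$, $s$ and $\infty$. Integrating its $t_i$-derivative gives

$$0=\Big\langle\Big(\alpha-t_i-\frac{t_i}{y_i}+\beta\sum_{j\ne i}\frac{t_i}{t_i-t_j}\Big)F\Big\rangle.$$

Subtract these $r$ identities from the first. For $i\le r<j$, symmetry gives

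$$\langle t_jF\rangle=sL_r-L_{r+1},\qquad\Big\langle\frac{t_i}{y_i}F\Big\rangle=sL_{r-1}-L_r,\qquad\Big\langle\frac{t_iF}{t_i-t_j}\Big\rangle=L_r-\frac s2L_{r-1}.$$

For distinct $i,j\le r$ the last average is $L_r/2$ instead. Collecting terms, and using $\nu_n-\nu_r-\beta r(n-r)=\nu_{n-r}$, gives (7).

## Appendix B. Derivation of equations (20) and (21)

Suppose that finite sequences satisfy $W_m^\pm=\sum_{i\ge0}\lambda^{\pm i}\binom{m+i}{i}_{\zeta^{\pm1}}X_{m+i}$. Gaussian binomial inversion, which follows from (11) at $z=1$, gives

$$X_m=\sum_{i\ge0}(-\lambda)^{-i}\zeta^{-i(i-1)/2}\binom{m+i}{i}_{\zeta^{-1}}W^-_{m+i}.$$

Substitute this in $W_m^+$. Use $\binom{m+i}{i}_\zeta=\zeta^{mi}\binom{m+i}{i}_{\zeta^{-1}}$ and, in base $\zeta^{-1}$, the identity $\binom{m+i}{i}\binom{m+d}{d-i}=\binom{m+d}{d}\binom di$. Summing over $i$ by (11), we obtain

$$W_m^+=\sum_{d\ge0}\binom{m+d}{d}_{\zeta^{-1}}\prod_{h=0}^{d-1}\big(\lambda\zeta^m-\lambda^{-1}\zeta^{-h}\big)\,W^-_{m+d}. \tag{B.1}$$

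All these identities are between Laurent polynomials in $\zeta$, so they hold at roots of unity.

For $s>0$, equation (12) has the assumed form with $\lambda=1$ and $\zeta=\omega$. Then (B.1) expresses $T_j^+=\sigma_0T_j^-$ as in (20).

For $s<0$, put $m=n-j$ and $W_m^\pm=e^{\mp i\pi aj}\omega^{\mp jm}T_j^\pm$. These diagonal factors remove the formal monodromy. Equation (13) then has the assumed form with $X_m=\hat G_{n-m}$, $\lambda=e^{-i\pi a}$ and $\zeta=\omega^{-1}$. Since

$$e^{-i\pi a}\omega^{-m}-e^{i\pi a}\omega^h=-2i\,e^{i\pi k(h-m)}\sin\pi\big(a+k(m+h)\big),$$

equation (B.1) gives (21).
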